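\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\allowdisplaybreaks

\title{Keyless Covert Bits Against Faster Wardens\\ with Smooth Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter modulates the arrival times of a packet stream that feeds two single-server queues. A receiver observes one queue, and a warden who expects Poisson arrivals observes the other. Service times are positive and have finite means. Known schemes attain a positive covert rate without a secret key only when the warden's server is the slower one. We show that this restriction disappears if the warden's service density is continuously differentiable on the real line and meets two mild shape conditions. At every stable load, a positive rate is then achievable with no key, and with every message hidden, if and only if the two service distributions differ. The warden may be arbitrarily faster. In contrast, if his service time is gamma distributed with shape at most $2$, there are slower receivers for which hiding every message takes a key essentially as long as the message. Shape $2$ is therefore the exact threshold for gamma wardens. Above it, the keyless rate decays at most polynomially in the warden's speed.
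\end{abstract}

\section{Introduction}
We study the covert timing channel of Mukherjee and Ulukus \cite{mu16}. Alice chooses the times at which packets enter two parallel queues. Bob sees the departures from a queue with service distribution $P_B$ and service rate $\mu_1$. The warden Willie sees those from a queue with service distribution $P_W$ and service rate $\mu_2$. Alice must convey a message to Bob while Willie's departures look as though the arrivals were Poisson with rate $\lambda$. With a long enough secret key, she can do so at a positive rate \cite{mu16}. This paper asks when the key is needed.

The scheme of \cite{mu16} does without a key when
\begin{align}
\log\frac{\mu_1}{\mu_2}>D\big(P_W\,\|\,\mathrm{Exp}(\mu_2)\big),\label{eq:old}
\end{align}
which requires Bob's server to be the faster one.\footnote{This is the condition that follows from eliminating the dummy rate in the proof of \cite[Theorem 2]{mu16}, and it is stated below that theorem. The theorem itself is printed with $R+R_K$ where the elimination gives $R_K$.} This agrees with experience from memoryless channels, where keyless covert communication relies on a better channel to the receiver \cite{che13,bloch16}. It is natural to expect that a much faster queue is a better channel, so that a fast warden forces the use of a key.

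We show that this expectation fails for every warden whose service density is smooth, in a sense that includes Erlang distributions of order at least three and lognormal distributions. Against such a warden, \emph{every} other queue supports a positive covert rate without a key, and the message stays secret as well (Theorem~\ref{th:main}). This holds even if each of Bob's service times is distributed as Willie's plus an independent delay. We also show that some smoothness is necessary (Theorem~\ref{th:conv}). For gamma wardens the two results meet at shape $2$.

The source of Bob's advantage is the nonlinearity of the queue. A packet that arrives at time $x$ enters service at $\max(x,y)$, where $y$ is the previous departure. A smooth service time almost erases a ripple of high frequency $\omega$ in the density of $x$. However, the corner of $\max(x,y)$ at $x=y$ passes the ripple with amplitude of order $\omega^{-2}$. For an isolated pair of packets, this leak is proportional to one linear functional of the service distribution. Alice can make that functional vanish for Willie and not for Bob. This gives Bob an advantage in light traffic, and a change of measure carries the advantage to every stable load. If Willie's density is rough, he receives the ripple directly with amplitude of order at least $\omega^{-2}$, and the advantage can be lost.

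\emph{Related Work:} The queuing timing channel is due to Anantharam and Verd\'u \cite{av96}. The works closest to ours are \cite{mu16} and the achievable secrecy rates for parallel queues of Dunn, Bloch and Laneman \cite{dbl09}. References \cite{sol15,sol16} obtain positive covert timing rates with a secret codebook. Covert insertion of jobs into a queue is a different problem, studied in \cite{jiang20,sah26}. For state-dependent memoryless channels, knowledge of the state can replace the key \cite{ziv20}. Here Alice has neither state information nor feedback. We know of no earlier proof of a positive keyless covert rate against a faster queue, or of a smoothness threshold for timing channels.

Our requirement that every message be hidden is a variational-distance form of the effective secrecy of Hou and Kramer \cite{hk14}. Our coding step is the standard wiretap construction based on resolvability \cite{ck78,hv93,hay06,bl13}. The conversion of a divergence into a mutual information by a rarely used symbol is also classical \cite{km77,ver90}. The second-moment comparison in Theorem~\ref{th:conv} is in the spirit of the $\chi^2$ characterization of less noisy channels \cite{mp18}.

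\section{System Model}
Alice chooses arrival epochs $0\le a_1\le\dots\le a_n$. Both queues start empty and serve packets in order of arrival. The departure epochs at Bob and Willie are
\begin{align}
d_k=\max(a_k,d_{k-1})+S_k,\qquad e_k=\max(a_k,e_{k-1})+T_k,
\end{align}
with $d_0=e_0=0$. The service times $S_k\sim P_B$ and $T_k\sim P_W$ are independent of one another and of the arrivals. Throughout, $P_B$ and $P_W$ are distributions on $(0,\infty)$ with finite means $1/\mu_1$ and $1/\mu_2$, and $0<\lambda<\min(\mu_1,\mu_2)$. We write $S$ and $T$ for generic service times. The vectors of epochs $\mathbf a,\mathbf d,\mathbf e$ are equivalent to the vectors of inter-arrival and inter-departure times. Let $Q_n$ be the distribution of $\mathbf e$ under Poisson arrivals of rate $\lambda$. Logarithms are natural.

\begin{Def}
An $(n,M,L,\epsilon,\delta)$ code has a uniform message $W\in\{1,\dots,M\}$, an independent uniform key $K\in\{1,\dots,L\}$, a stochastic encoder $(W,K)\mapsto\mathbf a$, and a decoder $(\mathbf d,K)\mapsto\hat W$, such that $\PP(\hat W\ne W)\le\epsilon$ and
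\begin{align}
\max_w\|P_{\mathbf e|W=w}-Q_n\|_1\le\delta.\label{eq:cov}
\end{align}
The \emph{keyless capacity} $C_0(\lambda)$ is the supremum of $\liminf_n \log M_n/\EE d_n$ over sequences of $(n,M_n,1,\epsilon_n,\delta_n)$ codes with $\epsilon_n\to0$, $\delta_n\to0$ and $\EE d_n/n\to1/\lambda$.
\end{Def}

Willie knows the code. Condition \eqref{eq:cov} implies covertness on average over the messages, which is the criterion of \cite{mu16}. It also implies secrecy, since the output distributions of any two messages are within $2\delta$ of each other.

\begin{Def}\label{def:smooth}
A service distribution with density $g$, extended by zero to $\RR$, and distribution function $G$ is \emph{smooth} if
\begin{itemize}
\item $g$ is continuously differentiable on $\RR$,
\item $g'$ has bounded variation, and
\item $g$ is convex on $(-\infty,z_*]$ for some $z_*$ with $G(z_*)>0$.
\end{itemize}
\end{Def}

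Gamma and Weibull distributions with shape greater than $2$ are smooth. So are lognormal and inverse Gaussian distributions, beta distributions with both parameters greater than $2$, and positive shifts of all these.

\section{Main Results}
Our first result determines when a positive keyless rate exists against a smooth warden.

\begin{Theo}\label{th:main}
Let $P_W$ be smooth. For every $P_B$ and every $0<\lambda<\min(\mu_1,\mu_2)$,
\begin{align}
C_0(\lambda)>0\quad\text{if and only if}\quad P_B\ne P_W.
\end{align}
\end{Theo}

No relation between $\mu_1$ and $\mu_2$ is assumed, in contrast to \eqref{eq:old}. Bob's distribution may have atoms or heavy tails. The theorem also shows that the secrecy capacity of the two queues is positive. In particular, a queue with a different service distribution is never a degraded version of a smooth queue, however slow it is.

The situation changes when Willie's density is slightly rougher. Let $\mathrm{Erl}(k,\nu)$ be the distribution of a sum of $k$ independent exponential variables of rate $\nu$.

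\begin{Theo}\label{th:conv}
Suppose that $T+T'\sim\mathrm{Erl}(2,\nu)$ for some $T'\ge0$ independent of $T$. Suppose that $S$ is the sum of the constant $2/\nu$, an $\mathrm{Erl}(6,\theta)$ variable with $\theta\le\nu/25$, and any independent non-negative variable. Then, for every $n$ and every bounded Borel function $f$, there is a bounded Borel function $h$ such that, for all inputs $\mathbf a$,
\begin{align}
\EE[h(\mathbf e)|\mathbf a]=\EE[f(\mathbf d)|\mathbf a],\qquad
\EE[h(\mathbf e)^2|\mathbf a]\le\EE[f(\mathbf d)^2|\mathbf a].\label{eq:dom}
\end{align}
Consequently, every $(n,M,L,\epsilon,\delta)$ code satisfies
\begin{align}
L\ge(1-4\epsilon-\delta)M,\label{eq:key}
\end{align}
and $C_0(\lambda)=0$.
\end{Theo}

For these pairs, not even one bit can be sent without a key when $\epsilon$ and $\delta$ are small. The bound \eqref{eq:key} uses the per-message condition \eqref{eq:cov}. We do not claim it for covertness on average.

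\begin{Cor}\label{cor}
(a) Let $P_W$ be gamma with shape $\alpha$. Then $C_0(\lambda)>0$ for all $P_B\ne P_W$ and all stable loads if and only if $\alpha>2$.

(b) Let both servers be Erlang of the same order $k\ge2$. Then, at every stable load, $C_0(\lambda)>0$ if and only if $\mu_1\ne\mu_2$.
\end{Cor}

The proof of Theorem~\ref{th:main} gives no useful estimate of the rate. For fast gamma wardens we have the following bound, whose exponent diverges at the threshold.

\begin{Theo}\label{th:rate}
Fix $P_B$, $0<\lambda<\mu_1$ and $\alpha>2$, and let $P_W$ be gamma with shape $\alpha$ and mean $1/\mu_2$. There is $c>0$ such that, for all sufficiently large $\mu_2$,
\begin{align}
C_0(\lambda)\ge c\,\mu_2^{-4\alpha/(\alpha-2)}.
\end{align}
\end{Theo}

\section{Proofs of Theorems \ref{th:main}, \ref{th:conv} and \ref{th:rate}}
We use the following standard facts about an $M/G/1$ queue with utilization $\rho<1$ \cite{loy62,asm03}. It has a stationary version, which is a shift-equivariant function of the arrivals and service times. A copy with any finite initial backlog and the same input agrees with the stationary version after an almost surely finite time. Its $k$th departure epoch divided by $k$ tends to $1/\lambda$ almost surely. In the stationary version, the queue is non-empty with probability $\rho$, both at a fixed time and just after a typical departure.

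\subsection{Proof of Theorem \ref{th:main}}
If $P_B=P_W$, Willie can run Bob's decoder. A keyless code then satisfies $1-\epsilon-\delta\le1/M$, so $C_0(\lambda)=0$. The other direction follows from three lemmas.

A \emph{slotted scheme} at load $\lambda$ consists of a slot length $\ell$, a random pair $(U,X)$, and a statistic $Y$. Here $U$ takes finitely many values, the marginal distribution of $X$ is that of a rate-$\lambda$ Poisson process on one slot, and $Y$ is a finite-valued function of Bob's departure epochs within a slot.

Place independent copies $(U_j,X_j)$ in the slots $[j\ell,(j+1)\ell)$, and use the points of the $X_j$ as arrivals. Let $Y_j$ be the statistic of slot $j$, and let $V_j$ be Willie's workload at the start of that slot. Let $Z_j$ list the departure epochs from Willie's queue of the packets that \emph{arrive} in slot $j$. Times are measured from the start of the slot. In the stationary regime, define
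\begin{align}
I_B=I(U_0;Y_0),\qquad I_W=I(U_0;Z_0|V_0).
\end{align}
We call $\lambda$ \emph{favorable} if some slotted scheme at load $\lambda$ has $I_B>I_W$. Mutual information is a supremum over finite quantizations, so we may use any statistic of the departures in a slot as $Y$, at an arbitrarily small loss.

Write $U^N=(U_0,\dots,U_{N-1})$, and similarly for the other sequences. The workload $V_{j+1}$ is a function of $(V_j,Z_j)$. Given $U^N$, $V_0$ and $Z_0,\dots,Z_{j-1}$, the distribution of $Z_j$ depends only on $(U_j,V_j)$. Hence, for any initial workload independent of the slots,
\begin{align}
P(u^N|V_0,Z^N)=\prod_{j=0}^{N-1}P(u_j|V_j,Z_j).\label{eq:post}
\end{align}

\begin{Lem}\label{lem:code}
Every slotted scheme at load $\lambda$ satisfies $C_0(\lambda)\ge(I_B-I_W)/\ell$.
\end{Lem}

\begin{IEEEproof}
Assume $I_B>I_W$, fix a small $\eta>0$, and put $N=\lfloor(1-\eta)n/(\lambda\ell)\rfloor$.

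\noindent\textbf{Encoding:} Let $M=\lceil e^{N(I_B-I_W-4\eta)}\rceil$ and $M'=\lceil e^{N(I_W+2\eta)}\rceil$. For each message, draw $M'$ independent codewords from $P_U^N$. Alice selects one codeword $u^N$ of her message uniformly. She draws the arrivals in slot $j$ from $P_{X|U=u_j}$, continues with Poisson arrivals after time $N\ell$, and sends the first $n$ packets. Averaged over the codebook, the arrivals are exactly Poisson.

\noindent\textbf{Decodability:} With probability tending to one, fewer than $n$ packets arrive before time $N\ell$, and then $\mathbf d$ determines $Y^N$. Let $\imath_N$ be the information density of $(U^N,Y^N)$ in the stationary regime. The process $(U_j,Y_j)$ is finite-valued, stationary and ergodic. By the Shannon--McMillan--Breiman theorem, $\imath_N/N$ converges almost surely to its information rate. This rate is at least $I_B$, because the $U_j$ are independent. The convergence persists for an initially empty queue, which is the stationary queue conditioned on an event of positive probability.

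Bob looks for the unique codeword with $\imath_N>N(I_B-\eta)$. An independent codeword passes this test with probability at most $e^{-N(I_B-\eta)}$. The average error probability therefore tends to zero.

\noindent\textbf{Covertness:} Let $\jmath_N$ be the information density of $(U^N,Z^N)$ for an initially empty queue. By \eqref{eq:post}, the ergodic theorem and the same conditioning argument, $\jmath_N/N\to I_W$ almost surely. The soft covering lemma \cite{hay06,cuff13} states that, for any $\gamma$, the output distribution induced by $M'$ independent codewords has expected $L^1$ distance at most
\begin{align}
2\PP(\jmath_N>\gamma)+\sqrt{e^\gamma/M'}
\end{align}
from $P_{Z^N}$. This tends to zero for $\gamma=N(I_W+\eta)$. The vector $\mathbf e$ is obtained from $Z^N$ through a fixed channel that maps $P_{Z^N}$ to $Q_n$. Thus $\EE\|P_{\mathbf e|W=w}-Q_n\|_1\to0$.

Finally, $\EE|d_n/n-1/\lambda|\to0$, since $d_n\le a_n+\sum_{k\le n}S_k$ gives uniform integrability. For each message, add its error probability, its distance from $Q_n$, and its conditional mean of $|d_n/n-1/\lambda|$. Some codebook makes the average of this sum tend to zero. Keep the better half of its messages, and let $\eta\to0$.
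\end{IEEEproof}

\begin{Lem}\label{lem:pair}
Let $P_B\ne P_W$. Suppose that $P_W$ is smooth, or that both distributions are Erlang of order $2$. Then every sufficiently small $\lambda$ is favorable.
\end{Lem}

\begin{IEEEproof}
\textbf{The signal:} Choose $v,\chi\in C_c^\infty(0,\infty)$ with
\begin{align}
\EE v(T)=0,\qquad \EE v(S)\ne0,\qquad \EE\chi'(S)\ne0.\label{eq:null}
\end{align}
Such a $v$ exists because distinct probability measures are not proportional. Such a $\chi$ exists because $P_B$ is not a multiple of Lebesgue measure. Choose a non-zero $b\in C_c^\infty(\RR)$ whose support has diameter less than $\min\operatorname{supp}\chi$. For $\omega\ge1$, put
\begin{align}
\psi(a,x)=\omega^{-2}\cos(\omega x)\,b(x)\,v(x-a),\qquad \phi=\partial_x^2\psi.
\end{align}
Scale $b$ so that $|\phi|\le1$ for all $\omega\ge1$.

Shift time so that the slot is $[-\ell/2,\ell/2)$. Take $\ell$ so large that the interior of the slot contains $\operatorname{supp}b$, $\operatorname{supp}b-\operatorname{supp}v$ and $\operatorname{supp}b+\operatorname{supp}\chi$. Set $\phi(X)=\phi(a,x)$ if $X$ has exactly two points $a<x$, and $\phi(X)=0$ otherwise. Define $U\in\{-1,1\}$ by $\EE[U|X]=\phi(X)$. Since $\int\phi(a,x)\,dx=0$, the variable $U$ is uniform. By Pinsker's inequality and the $\chi^2$ bound on divergence, any observation $O$ satisfies
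\begin{align}
\tfrac12\EE\big[\EE[U|O]^2\big]\le I(U;O)\le\EE\big[\EE[U|O]^2\big].\label{eq:chi}
\end{align}
We will also use integration by parts in the following form. If $\Psi\in C_c^\infty(\RR)$, and $\Phi$ is Lipschitz on $[0,\infty)$ with a derivative of bounded variation, then
\begin{align}
\int\Psi''(x)\,\Phi\big((x-y)^+\big)\,dx=\Psi(y)\Phi'(0+)+\int_{(0,\infty)}\Psi(y+t)\,d\Phi'(t).\label{eq:parts}
\end{align}

\noindent\textbf{Bob's information:} Bob uses the following sum over consecutive departures:
\begin{align}
Y=\sum_i\cos(\omega d_i)\,b(d_i)\,\chi(d_{i+1}-d_i).
\end{align}
Only departures inside the slot contribute. By the choice of $b$, at most one term is non-zero. A typical inter-departure time is a service time with probability $\lambda/\mu_1$. Otherwise it is a service time plus an independent $\mathrm{Exp}(\lambda)$ idle time. Campbell's formula gives
\begin{align}
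\EE Y^2\le\lambda^2\|b\|_2^2\|\chi\|_B^2,\qquad
\|\chi\|_B^2:=\frac{\EE\chi(S)^2}{\mu_1}+\int_0^\infty\EE\chi(S+t)^2\,dt.\label{eq:var}
\end{align}

To compute $\EE[UY]=\EE[\phi(X)Y]$, condition on two arrivals $a<x$, and let $y$ be the departure epoch of the first. Terms of $Y$ that involve only departures up to $y$ do not depend on $x$, so they integrate to zero against $\phi$. Terms that involve packets of later slots vanish. Given $y$, the remaining term has mean $\cos(\omega y)b(y)\Phi((x-y)^+)$, where $\Phi(t)=\EE\chi(t+S)$.

Apply \eqref{eq:parts} with $\Psi=\psi(a,\cdot)$. One more integration by parts shows that the last term of \eqref{eq:parts} is $O(\omega^{-3})$, uniformly in $a$ and $y$. Only $a$ in a fixed compact set contributes, so
\begin{align}
\EE[UY]=\frac{\lambda^2e^{-\lambda\ell}}{\omega^2}\left(\EE\chi'(S)\int\EE\big[\cos^2(\omega y)\,b(y)^2\,v(y-a)\big]\,da+O(\omega^{-1})\right).\label{eq:corr}
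\end{align}
The implied constant depends only on $b,v,\chi$. With probability $1-\lambda/\mu_1$, Bob's queue is empty at the start of the slot. Given this event, $y=a+S$ and the integral in \eqref{eq:corr} equals $\frac12\EE v(S)\|b\|_2^2+O(\omega^{-1})$. Given the complement, the integral is bounded. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, $I(U;Y)\ge(\EE[UY])^2/(2\EE Y^2)$. Therefore
\begin{align}
\liminf_{\lambda\to0}\frac{I(U;Y)}{\lambda^2}\ge\frac{\|b\|_2^2}{\omega^4}\left(\frac{(\EE v(S))^2J(\chi)}{8}-O(\omega^{-1})\right),\qquad
J(\chi):=\frac{(\EE\chi'(S))^2}{\|\chi\|_B^2},\label{eq:bob}
\end{align}
and the right side does not depend on $\ell$.

\noindent\textbf{Willie's information:} Given the initial workload $V$ and two arrivals $a<x$, consider the density of Willie's two departure epochs at $(y,y+z)$. Integrate it over all $a<x$ in the slot, with weight $1$ to obtain $q_V(y,z)$ and with weight $\phi(a,x)$ to obtain $\zeta_V(y,z)$. Then $|\zeta_V|\le q_V$ and $\|\zeta_V\|_1\le\|\phi\|_1$. The conditional mean of $U$ is $\zeta_V/q_V$ in a slot with two arrivals, and zero in any other slot. With the convention $0/0=0$, \eqref{eq:chi} gives
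\begin{align}
I_W\le\lambda^2\,\EE\iint\frac{\zeta_V^2}{q_V}\,dy\,dz.\label{eq:wil}
\end{align}
The double integral is at most $\|\phi\|_1$, and $\PP(V>0)=\lambda/\mu_2$.

For $V=0$ the departure density is $g(y-a)\,g(z-(x-y)^+)$. Hence $\zeta_0$ does not depend on $\ell$. Splitting the integral at $x=y$ shows that, as $\ell\to\infty$, $q_0(y,z)$ increases to
\begin{align}
q(z)=G(z)+g(z)/\mu_2.
\end{align}
Since $\zeta_0^2/q_0\le|\zeta_0|$, dominated convergence yields
\begin{align}
\limsup_{\ell\to\infty}\limsup_{\lambda\to0}\frac{I_W}{\lambda^2}\le\Lambda(\omega):=\iint\frac{\zeta_0(y,z)^2}{q(z)}\,dy\,dz.\label{eq:Lam}
\end{align}

Let $r(t)=\EE v(t+T)$. Then $\int\psi(a,x)g(y-a)\,da=\omega^{-2}\cos(\omega x)b(x)r(x-y)$. Apply \eqref{eq:parts} to this function, with $\Phi(t)=g(z-t)$. The first term vanishes, because $r(0)=0$ by \eqref{eq:null}. We obtain
\begin{align}
\omega^2\zeta_0(y,z)=\int_{(-\infty,z)}\cos\big(\omega(y+z-s)\big)\,b(y+z-s)\,r(z-s)\,dg'(s).\label{eq:zeta}
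\end{align}
Let $\bar\zeta(y,z)$ be the majorant obtained by dropping the cosine and replacing $b$, $r$ and $dg'$ by their absolute values. It does not depend on $\omega$. By Minkowski's inequality,
\begin{align}
\omega^4\Lambda(\omega)\le\iint\frac{\bar\zeta^2}{q}\,dy\,dz\le\|b\|_2^2\int\frac{H(z)^2}{q(z)}\,dz,\qquad
H(z):=\int_{(-\infty,z)}|r(z-s)|\,|dg'|(s).\label{eq:major}
\end{align}

We check that the last integral is finite. On $[0,\infty)$, the function $r$ has bounded support and satisfies $|r(t)|\le Ct$. Thus $H$ is bounded and integrable. This settles the range $z>z_*$, where $q\ge G(z_*)>0$. For $z\le z_*$, convexity gives
\begin{align}
H(z)\le C\int_{(-\infty,z)}(z-s)\,dg'(s)=Cg(z),
\end{align}
so $H^2/q\le C^2\mu_2\,g$. For an Erlang density of order $2$, take $z_*=1$. Then $H(z)\le C'z\le C''g(z)$ on $[0,1]$, and the same conclusion holds.

\noindent\textbf{Comparison:} Suppose that $P_W$ is smooth. Then $dg'$ has no atoms. Wiener's theorem \cite{kat04} states that a finite signed measure $\sigma$ without atoms satisfies $\Omega^{-1}\int_{-\Omega}^{\Omega}|\hat\sigma(\omega)|^2d\omega\to0$ as $\Omega\to\infty$. Apply it to \eqref{eq:zeta} for each $(y,z)$, and use the integrable majorant in \eqref{eq:major}. This gives $\Omega^{-1}\int_\Omega^{2\Omega}\omega^4\Lambda(\omega)\,d\omega\to0$, so $\liminf_{\omega\to\infty}\omega^4\Lambda(\omega)=0$. Hence, for some $\omega$, the right side of \eqref{eq:bob} exceeds $\Lambda(\omega)$.

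Suppose instead that both servers are Erlang of order $2$. Let $g_B$ and $G_B$ be Bob's density and distribution function. Then $\EE\chi'(S)=-\int\chi g_B'$ and $\|\chi\|_B^2=\int\chi^2(G_B+g_B/\mu_1)$. Thus
\begin{align}
\sup_\chi J(\chi)=\int_0^\infty\frac{g_B'(z)^2}{G_B(z)+g_B(z)/\mu_1}\,dz=\infty,
\end{align}
since the integrand is of order $1/z$ near zero. The integral $\int H^2/q$ depends on $v$, but not on $\chi$ or $b$. Choose $\chi$ with $(\EE v(S))^2J(\chi)>8\int H^2/q$, and then choose $b$. By \eqref{eq:major}, the right side of \eqref{eq:bob} again exceeds $\Lambda(\omega)$ for large $\omega$.

In both cases, fix such an $\omega$ and then a large $\ell$. By \eqref{eq:bob} and \eqref{eq:Lam}, $I(U;Y)>I_W$ for all small $\lambda$.
\end{IEEEproof}

To pass to heavier traffic, Alice signals during the rare long stretches in which a Poisson process has a lower rate. The main step is to show that Bob recognizes such a stretch at least as well as Willie does, to first order in its length.

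\begin{Lem}\label{lem:lift}
Let $0<\lambda_0<\lambda_1<\min(\mu_1,\mu_2)$. There is $\Delta>0$ with the following property. If $\lambda_0\le\lambda'<\lambda\le\lambda_1$, $\lambda-\lambda'\le\Delta$ and $\lambda'$ is favorable, then $\lambda$ is favorable.
\end{Lem}

\begin{IEEEproof}
Choose $m$ with $1/\mu_1<m<1/\lambda_1$. Let $A\sim\mathrm{Exp}(\lambda_0)$ be independent of $S$, and choose $B$ with
\begin{align}
1/\lambda_1-\EE(A+S-B)^+>m.\label{eq:B}
\end{align}
Since $\EE\min(S,B)<m$, there are $\beta,\kappa_0>0$ with $\EE e^{\beta(\min(S,B)-m)}=e^{-\kappa_0}$. Let
\begin{align}
\kappa=\lambda'\log(\lambda'/\lambda)+\lambda-\lambda'
\end{align}
be the divergence per unit time between Poisson processes of rates $\lambda'$ and $\lambda$. Choose $\Delta$ so that $\kappa/\lambda'\le\kappa_0$ for all $\lambda',\lambda$ as in the statement.

Let $\QQ$ describe the stationary system with Poisson arrivals of rate $\lambda$. Let $\PP$ agree with $\QQ$ before time $0$, and run a slotted scheme at load $\lambda'$ with $I_B>I_W$ from then on. Put $t=N\ell$. Let $\mathcal D$ be Bob's departure epochs in $[0,t)$, and let $\mathcal Z=(V_0,Z^N)$.

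\noindent\textbf{Detecting the lower rate:} We claim that, as $N\to\infty$,
\begin{align}
D(\PP_{\mathcal D}\|\QQ_{\mathcal D})\ge t\kappa-o(t).\label{eq:tilt}
\end{align}
Let $s_0<s_1<\cdots$ be Bob's departure epochs after time $0$. For $r\ge1$, let $\sigma_r$ be the service time of the packet that leaves at $s_r$. These services begin after time $0$, so the $\sigma_r$ are i.i.d.\ with distribution $P_B$ and independent of the arrivals.

Fix $\eta\in(0,1)$ and put $k=\lfloor(1-\eta)\lambda't\rfloor$. Let $\mathcal J$ be the event that $s_k<t$ and that, for all $0\le i\le j\le k$,
\begin{align}
s_j-s_i&\ge(j-i)/\lambda'-\eta k,\label{eq:J1}\\
\sum_{r=i+1}^{j}\min(s_r-s_{r-1},B)&\ge m(j-i)-\eta k.\label{eq:J2}
\end{align}
This event is determined by $\mathcal D$.

Under $\PP$ we have $\max_{i\le k}|s_i-i/\lambda'|=o(k)$ almost surely. Moreover, $s_r-s_{r-1}\le A_r'+\sigma_r$, where $A_r'$ is the inter-arrival time of the packet in question. Hence
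\begin{align}
\min(s_r-s_{r-1},B)\ge s_r-s_{r-1}-(A_r'+\sigma_r-B)^+.
\end{align}
The strong law of large numbers and \eqref{eq:B} now give $\PP(\mathcal J)\to1$.

To bound $\QQ(\mathcal J)$, let $i\le j$ be the first and last indices in $\{0,\dots,k\}$ whose departures leave the queue empty. Let $i'\le k+1$ be the number of arrivals in $[0,s_i]$. If there are no such indices, put $i=j=k$ and $i'=0$. On $\mathcal J$, two events occur.

First, exactly $j-i$ packets arrive in $(s_i,s_j]$. By \eqref{eq:J1}, the inter-arrival times numbered $i'+1,\dots,i'+j-i+1$ from time $0$ have sum at least $(j-i)/\lambda'-\eta k$. For fixed $(i',i,j)$, the Chernoff bound with parameter $\lambda-\lambda'$ shows that this has $\QQ$-probability at most
\begin{align}
(\lambda/\lambda')\exp\big(-(j-i)\kappa/\lambda'+\lambda\eta k\big).
\end{align}

Second, $s_r-s_{r-1}=\sigma_r$ for every $r$ in $\mathcal R=\{1,\dots,i\}\cup\{j+2,\dots,k\}$. By \eqref{eq:J2}, $\sum_{r\in\mathcal R}\min(\sigma_r,B)\ge m|\mathcal R|-2\eta k$. For fixed $(i,j)$, this has probability at most $\exp(-\kappa_0|\mathcal R|+2\beta\eta k)$.

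For fixed indices, the two events just bounded are independent. Also $|\mathcal R|\ge k-(j-i)-1$ and $\kappa_0\ge\kappa/\lambda'$. A union bound over the $O(k^3)$ triples gives
\begin{align}
\log\QQ(\mathcal J)\le-k\kappa/\lambda'+(\lambda+2\beta)\eta k+O(\log k).
\end{align}
Since $D(\PP_{\mathcal D}\|\QQ_{\mathcal D})\ge-\PP(\mathcal J)\log\QQ(\mathcal J)-\log2$ and $\eta$ is arbitrary, \eqref{eq:tilt} follows.

\noindent\textbf{A divergence advantage:} For $O=\mathcal D$ and for $O=\mathcal Z$,
\begin{align}
\sum_{u^N}P(u^N)\,D(\PP_{O|u^N}\|\QQ_O)=I_{\PP}(U^N;O)+D(\PP_O\|\QQ_O).\label{eq:gold}
\end{align}
Under $\PP$, the distributions of $(U_j,Y_j)$ and of $V_j$ converge in total variation to the stationary ones at load $\lambda'$. Since $U$ is finite-valued, the independence of the $U_j$ and \eqref{eq:post} give
\begin{align}
I_{\PP}(U^N;\mathcal D)&\ge\sum_{j<N}I_{\PP}(U_j;Y_j)=NI_B+o(N),\\
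I_{\PP}(U^N;\mathcal Z)&=\sum_{j<N}I_{\PP}(U_j;Z_j|V_j)=NI_W+o(N).
\end{align}
Data processing gives $D(\PP_{\mathcal Z}\|\QQ_{\mathcal Z})\le t\kappa$. Combining these bounds with \eqref{eq:tilt} and \eqref{eq:gold}, we find $N$ and $u^N$ with $P(u^N)>0$ and
\begin{align}
D(\PP_{\mathcal D|u^N}\|\QQ_{\mathcal D})>D(\PP_{\mathcal Z|u^N}\|\QQ_{\mathcal Z}).\label{eq:adv}
\end{align}

\noindent\textbf{The new scheme:} Given this $u^N$, the arrivals in $[0,t)$ have a density $f\le e^{\lambda t}/P(u^N)$ with respect to the rate-$\lambda$ Poisson distribution. Use slots of length $t$, let $X^*$ be Poisson with rate $\lambda$, and define a binary $U^*$ by $P(U^*=1|X^*)=pf(X^*)$ for small $p>0$. For $O\in\{\mathcal D,\mathcal Z\}$, the function $\bar f=\EE_{\QQ}[f|O]$ is the bounded density of $\PP_{O|u^N}$ with respect to $\QQ_O$. As $p\to0$,
\begin{align}
I(U^*;O)=\EE_{\QQ}\left[p\bar f\log\bar f+(1-p\bar f)\log\frac{1-p\bar f}{1-p}\right]=p\,D(\PP_{O|u^N}\|\QQ_O)+o(p).
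\end{align}
By \eqref{eq:adv}, $I(U^*;\mathcal D)>I(U^*;\mathcal Z)$ for small $p$. Willie's initial workload and list of departures for the long slot are functions of $\mathcal Z$. Hence $\lambda$ is favorable.
\end{IEEEproof}

Now let $\lambda_1$ be any stable load. Lemma~\ref{lem:pair} provides a favorable $\lambda_0<\lambda_1$. Finitely many applications of Lemma~\ref{lem:lift} show that $\lambda_1$ is favorable, and Lemma~\ref{lem:code} gives $C_0(\lambda_1)>0$. This proves Theorem~\ref{th:main}. Since Lemma~\ref{lem:pair} also covers Erlang servers of order $2$, it proves Corollary~\ref{cor}(b) as well.

\subsection{Proof of Theorem \ref{th:conv}}
We construct $h$ from signed kernels, one for each packet. Rescale time so that $\theta=1$ and $\nu\ge25$, and put $c=2/\nu$. Write $S_i=c+S_i'+S_i''$ with independent summands, where $S_i'$ has density $\gamma(s)=s^4e^{-s}/24$ on $[0,\infty)$, and $S_i''\ge0$ has a density $p\le1$.

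Put $y_i=d_{i-1}$ and $z_i=d_i-S_i''$. Given the earlier pairs, with $z_{i-1}=z$, the pair $(y_i,z_i)$ has distribution $\Pi_z(a_i;\cdot)$, where
\begin{align}
\Pi_z(x;dy,dz')=p(y-z)\,\gamma\big(z'-c-\max(x,y)\big)\,dy\,dz'.
\end{align}
For $i=1$ we instead take $z_0=-1$ and $y_1$ uniform on $[-1,0]$, so that $p$ is the uniform density on $[0,1]$ in this step. This changes no departure, since $a_1\ge0$. Averaging $f$ over $S_n''$ preserves its mean and does not increase its second moment. It therefore suffices to treat bounded functions $f$ of $(y_i,z_i)_{i\le n}$.

\noindent\textbf{A clock that forgets its start:} A \emph{clock} passes through two independent $\mathrm{Exp}(\nu)$ phases and then rings. After each ring, it waits until the next point of the lattice $\nu^{-1}\mathbb Z$ and restarts in phase one.

At each lattice point after its start, the clock is in one of the two phases. From either phase, it is in phase two at the next lattice point with probability $e^{-1}$. Indeed, this requires exactly one transition in time $1/\nu$ from phase one, and no transition from phase two. We conclude:
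\begin{itemize}
\item[($*$)] If $\tau$ is a lattice point, the rings after $\tau$ have the same joint distribution for all start times up to $\tau-1/\nu$.
\end{itemize}
Let $\tau(z)=\lfloor\nu z\rfloor/\nu$, and let $x(z)$ be the first ring after $\tau(z)$.

\noindent\textbf{One packet:} Fix $z$ and a bounded Borel function $f(y,z')$. Put $F(x)=\int f\,d\Pi_z(x;\cdot)$ and
\begin{align}
m_j(x,y)=\int\gamma^{(j)}(z'-c-x)f(y,z')\,dz',\qquad j=1,2.
\end{align}
The function $F$ is bounded, is constant on $(-\infty,z]$, and has a bounded Lipschitz derivative. Explicitly,
\begin{align}
F'(x)&=-\int_{-\infty}^xp(y-z)\,m_1(x,y)\,dy,\\
F''(x)&=\int_{-\infty}^xp(y-z)\,m_2(x,y)\,dy-p(x-z)\,m_1(x,x).
\end{align}
The second formula holds almost everywhere, and we use it to define $F''$ everywhere. Set
\begin{align}
\Gamma_zf(x)=F(x)-\frac2\nu F'(x)+\frac1{\nu^2}F''(x).
\end{align}
This is the integral of $f$ against a signed kernel $\Gamma_z(x;dy,dz')$. The kernel has total mass one and uniformly bounded total variation, and it is carried by $\{z'\ge x+c\}$. We claim that, for a clock started at $a$,
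\begin{align}
\EE\,\Gamma_zf(x(z))=\int f\,d\Pi_z(a;\cdot),\qquad
\EE\big[\Gamma_zf(x(z))^2\big]\le\int f^2\,d\Pi_z(a;\cdot).\label{eq:one}
\end{align}

Let $x_0=\max(a,\tau(z))$, so that $\Pi_z(x_0;\cdot)=\Pi_z(a;\cdot)$. If $a\ge\tau(z)$, then $x(z)-x_0\sim\mathrm{Erl}(2,\nu)$. Otherwise its distribution is a mixture of $\mathrm{Erl}(2,\nu)$ and $\mathrm{Exp}(\nu)$, and $F'(x_0)=0$. Every bounded Lipschitz function $\Phi$ satisfies
\begin{align}
\int_0^\infty\nu e^{-\nu t}\,(\Phi-\Phi'/\nu)(x+t)\,dt=\Phi(x).
\end{align}
So the mean of $\Gamma_zf(x(z))$ is $F(x_0)$ under the Erlang distribution, and $F(x_0)-F'(x_0)/\nu$ under the exponential one. This proves the equality in \eqref{eq:one}.

For the inequality, we may subtract a constant from $f$ and rescale. It suffices to assume that $F(x_0)=0$ and $\int f^2d\Pi_z(x_0;\cdot)\le1$, and to show that the left side is at most $1$. Put
\begin{align}
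\varrho(y)^2=\int\gamma\big(z'-c-\max(x_0,y)\big)f(y,z')^2\,dz',
\end{align}
so that $\int p(y-z)\varrho(y)^2dy\le1$. Direct calculation gives $\int\gamma'^2/\gamma=1/3$ and $\int\gamma''^2/\gamma=7/3$. Also $\gamma(s+t)\ge e^{-t}\gamma(s)$ for $t\ge0$. For $x=x_0+t$ with $t\ge0$, and for $y\le x$, the Cauchy--Schwarz inequality therefore gives $|m_j(x,y)|\le j\,e^{t/2}\varrho(y)$. It follows that
\begin{align}
|F'(x)|\le e^{t/2},\qquad|F(x)|\le te^{t/2},\qquad|F''(x)|\le e^{t/2}\big(2+p(x-z)\varrho(x)\big).
\end{align}
The density of $t=x(z)-x_0$ is at most $\nu e^{-\nu t/2}$, and $e^{t}e^{-\nu t/2}\le e^{-\nu t/4}$. Using $p\le1$, we get
\begin{align}
\EE\big[\Gamma_zf(x(z))^2\big]\le2\int_0^\infty\nu e^{-\nu t/4}\Big(t+\frac3\nu\Big)^2dt+\frac2{\nu^3}\int p(x-z)^2\varrho(x)^2dx
\le\frac{520}{\nu^2}+\frac2{\nu^3}<1.
\end{align}
This proves \eqref{eq:one}.

\noindent\textbf{All packets:} Given $n$ clocks, let $x_i(z)$ be the first ring of clock $i$ after $\tau(z)$. For a bounded function $f$ of all $n$ pairs, define the bounded random variable
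\begin{align}
\tilde h=\int\Gamma_{z_0}\big(x_1(z_0);dy_1,dz_1\big)\cdots\int\Gamma_{z_{n-1}}\big(x_n(z_{n-1});dy_n,dz_n\big)\,f.\label{eq:h}
\end{align}
In the \emph{ideal system}, the clocks are independent and clock $i$ starts at $a_i$. Condition on clocks $2,\dots,n$ and apply \eqref{eq:one} to the outermost integral. Then use Fubini's theorem and repeat with the next clock. This gives
\begin{align}
\EE\tilde h=\EE[f|\mathbf a],\qquad\EE\tilde h^2\le\EE[f^2|\mathbf a].\label{eq:ideal}
\end{align}

Willie can build clocks from $\mathbf e$ and private randomness. He takes $e_i+T_i'$ as the first ring of clock $i$, with independent copies $T_i'$ of $T'$, and simulates the later rings. Given everything that concerns the earlier packets, this is a clock started at $\max(a_i,e_{i-1})$. We show that $\tilde h$ has the same distribution for these clocks as in the ideal system.

Let $\tau_1=-\infty$. Recursively, let $\mathcal X_i$ be the set of rings of clock $i$ after $\tau_i$, let $\xi_i=\min\mathcal X_i$, and let $\tau_{i+1}=\tau(\xi_i+c)$. If $\tau(z_{i-1})\ge\tau_i$, then $x_i(z_{i-1})$ is determined by $\mathcal X_i$ and $z_{i-1}$, and it is at least $\xi_i$. The $i$th kernel in \eqref{eq:h} is then carried by $\{z_i\ge\xi_i+c\}$, on which $\tau(z_i)\ge\tau_{i+1}$. By induction, $\tilde h$ is a fixed function of $(\mathcal X_1,\dots,\mathcal X_n)$.

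Willie's first clock starts at $a_1$. For $i\ge2$, his clocks satisfy
\begin{align}
\tau_i-1/\nu\ge\xi_{i-1}+c-2/\nu=\xi_{i-1}\ge e_{i-1}.
\end{align}
So either clock $i$ starts at $a_i$, or its start time and $a_i$ are both at most $\tau_i-1/\nu$. By ($*$), the conditional distribution of $\mathcal X_i$ given $\mathcal X_1,\dots,\mathcal X_{i-1}$ is the same as in the ideal system. Hence \eqref{eq:ideal} holds for Willie's clocks. Let $h(\mathbf e)$ be the average of $\tilde h$ over his private randomness. Jensen's inequality gives \eqref{eq:dom}.

\noindent\textbf{The key length:} Let $f_{w,k}$ be the indicator that Bob decodes $w$ under key $k$, and let $h_{w,k}$ correspond to it through \eqref{eq:dom}. Then
\begin{align}
\EE\sum_w\big(h_{w,K}-1\{W=w\}\big)^2\le\EE\sum_w\big(f_{w,K}-1\{W=w\}\big)^2\le2\epsilon.
\end{align}
Let $w_k(\mathbf e)$ maximize $h_{w,k}(\mathbf e)$ over $w$. If $w_K(\mathbf e)\ne W$, the sum on the left is at least $1/2$. So $\PP(w_K(\mathbf e)\ne W)\le4\epsilon$.

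Let $\mathcal B_w$ be the set of $\mathbf e$ such that $w_k(\mathbf e)=w$ for some $k$. Each $\mathbf e$ lies in at most $L$ of these sets. By \eqref{eq:cov},
\begin{align}
1-4\epsilon\le\frac1M\sum_wP_{\mathbf e|W=w}(\mathcal B_w)\le\frac1M\sum_wQ_n(\mathcal B_w)+\delta\le\frac LM+\delta.
\end{align}
This proves Theorem~\ref{th:conv}.

A gamma variable of shape $\alpha\le2$ and rate $\nu$ meets the hypothesis on $T$: take $T'$ gamma with shape $2-\alpha$ and rate $\nu$, or $T'=0$ if $\alpha=2$. A gamma distribution of shape $\alpha>2$ is smooth. Corollary~\ref{cor}(a) follows.

\subsection{Proof of Theorem \ref{th:rate}}
We use the signal and the statistic of Lemma~\ref{lem:pair} directly at load $\lambda$. In place of \eqref{eq:null}, we require $v\ge0$, $\EE v(S)>0$ and $\EE\chi'(S)\ne0$. The relations \eqref{eq:var}, \eqref{eq:corr} and \eqref{eq:wil} remain valid, as they did not use $\EE v(T)=0$. Fix $v,\chi,b$ and $\ell$. The constants below do not depend on $\omega$ or $\mu_2$.

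\noindent\textbf{Bob's information:} The integrand in \eqref{eq:corr} is now non-negative, so we may keep only the case in which Bob's queue starts the slot empty. With \eqref{eq:var}, this gives $I(U;Y)\ge c_1\omega^{-4}$ for large $\omega$, where $c_1>0$.

\noindent\textbf{Willie's information:} Let $\mathcal S$ be the support of $b(x)v(x-a)$. Choose $\eta>0$ so that, on $\mathcal S$, the two arrivals are at least $3\eta$ from each other and from the ends of the slot. For large $\mu_2$, both $\PP(T>\eta)$ and $\PP(V>\eta)$ are at most $Ce^{-c_2\mu_2}$, with $c_2>0$. For $V$ this follows from the Pollaczek--Khinchine formula, which expresses it as a geometric sum of residual service times \cite{asm03}.

Fix a workload $V\le\eta$, and view $\zeta_V$ and $q_V$ as functions of the two departure epochs. Let $\tilde\zeta=\phi*(g\otimes g)$ and $\mathcal S'=\mathcal S+[0,\eta]^2$. If the arrivals lie in $\mathcal S$ and both service times are at most $\eta$, then neither packet waits and the departures lie in $\mathcal S'$. Hence
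\begin{align}
\|\zeta_V-\tilde\zeta\,1_{\mathcal S'}\|_1\le Ce^{-c_2\mu_2}.
\end{align}
On $\mathcal S'$, the contribution of service times at most $\eta$ gives $q_V\ge G(\eta)^2\ge1/2$. Using $|\zeta_V|\le q_V$, we obtain
\begin{align}
\iint\frac{\zeta_V^2}{q_V}\le\iint_{\mathcal S'}\frac{|\zeta_V\tilde\zeta|}{q_V}+Ce^{-c_2\mu_2}
\le\frac12\iint\frac{\zeta_V^2}{q_V}+\|\tilde\zeta\|_2^2+Ce^{-c_2\mu_2}.
\end{align}

The function $\phi$ is the real part of $e^{i\omega x}$ times a function supported in $\mathcal S$, each of whose derivatives is bounded uniformly in $\omega$. Its spectral energy at $x$-frequencies $|\xi|<\omega/2$ therefore decays faster than any power of $\omega$. At the other frequencies, $|\hat g(\xi)|\le(2\alpha\mu_2/\omega)^\alpha$. By Plancherel's theorem, $\|\tilde\zeta\|_2^2\le C(\mu_2/\omega)^{2\alpha}$. The event $V>\eta$ contributes at most $\lambda^2\|\phi\|_1\PP(V>\eta)$ to \eqref{eq:wil}. Thus
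\begin{align}
I_W\le C(\mu_2/\omega)^{2\alpha}+Ce^{-c_2\mu_2}.
\end{align}

Take $\omega=C_1\mu_2^{\alpha/(\alpha-2)}$. Then $(\mu_2/\omega)^{2\alpha}=C_1^{4-2\alpha}\omega^{-4}$. For a large constant $C_1$ and all large $\mu_2$, we get $I_W\le c_1\omega^{-4}/2$. Lemma~\ref{lem:code} gives $C_0(\lambda)\ge c_1\omega^{-4}/(2\ell)$, which proves Theorem~\ref{th:rate}.

\section{Conclusions}
A faster server does not by itself allow a warden to force the use of a key. If his service distribution is smooth in the sense of Definition~\ref{def:smooth}, every different queue carries covert and secret messages at a positive rate, with no key and at every stable load. If it is gamma with shape at most $2$, there are slower queues for which such messages need a key of essentially their own length. We have not determined the value of $C_0(\lambda)$ when it is positive, and the rates that we construct can be very small. It also remains open whether the exponent in Theorem~\ref{th:rate} is optimal, and exactly which receivers can defeat a given warden whose service density is not smooth.

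\end{document}
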